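# The Range of Validity of the Integration Formula for Nonconvex Epi-Pointed Functions

Claude

*Autonomous unpublished manuscript*

We ask in which locally convex spaces the integration formula of Correa, Hantoute and Salas holds. We show that the formula, stated by these authors for SDPD functions on arbitrary spaces, fails in every incomplete metrizable space and also in a complete space. A Krein-Šmulian property for convex bodies of the dual is sufficient for it. This property is necessary when the space is metrizable or has a separable strong dual, and in general it is equivalent to the validity of the formula on all products of the space with Hilbert spaces. For spaces with metrizable Mackey topology, we then prove that all lower semicontinuous epi-pointed functions are SDPD, or satisfy the formula, exactly when the space has the Radon-Nikodým property and admits a Mackey continuous seminorm $p$ such that every bounded $p$-Cauchy sequence has a cluster point.

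## 1. Introduction

A proper lower semicontinuous (lsc) convex function on a Banach space is determined, up to a constant, by its Fenchel subdifferential. This goes back to Moreau [8] and Rockafellar [11]. For a nonconvex function one can only hope to recover the closed convex envelope. Results of this kind were obtained for epi-pointed functions by Benoist and Daniilidis [1] and by Correa, Garcia and Hantoute [5], the latter in the form

$$\partial f\subseteq\partial g\quad\Longrightarrow\quad \exists c\in\mathbb R,\quad \overline{\mathrm{co}}\,f=\overline{\overline{\mathrm{co}}\,g\,\Box\,\sigma_{\operatorname{dom}f^*}}+c. \tag{1}$$

We call an epi-pointed function $f$ *integrable* if (1) holds for every $g:X\to\mathbb R\cup\{+\infty\}$. Versions based on $\varepsilon$-subdifferentials can be found in [6]; we only deal with exact subgradients.

Correa, Hantoute and Salas [7] carried the theory to locally convex spaces in two steps. They introduced the SDPD functions and stated that all of them are integrable [7, Theorem 4.8]. They then proved that an epi-pointed function is SDPD if it is lsc on a Banach space with the Radon-Nikodým property (RNP), or weakly lsc on a semi-reflexive space [7, Propositions 5.1 and 5.2]. In which spaces can each of these steps be taken?

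The first step turns out to need a hypothesis. The proof in [7] computes the conjugate of $\sigma_{\operatorname{dom}f^*}$ with the Mackey closure of $\operatorname{dom}f^*$, where the weak-star closure is required, and the statement is false in that generality. Theorem 4.7 identifies the missing hypothesis as a Krein-Šmulian property. Banach spaces and semi-reflexive spaces have it, so both applications in [7] are preserved. For metrizable spaces it amounts to completeness, but in general completeness is not enough (Proposition 6.1).

Theorem 5.6 settles the second step for all spaces with metrizable Mackey topology. Besides the RNP, one needs a single seminorm $p$ whose bounded Cauchy sequences have cluster points. The two situations of [7] are the extreme ones, in which $p$ is the norm or $p=0$. The theorem thus determines the Fréchet spaces in which Stegall's variational principle [14] holds, with cluster points in place of limits. The closest negative results we know are [7, Proposition 4.2] and Bourgain's theorem [2] in Banach spaces, and Peck's supportless convex sets in products of nonreflexive spaces [9].

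Sections 2 and 3 contain the notation and three lemmas. Sections 4 and 5 treat the two steps, and Section 6 gives examples.

## 2. Notation

Let $(X,\theta)$ be a real Hausdorff locally convex space, $X^*$ its dual, $\beta$ the strong topology of $X^*$, and $X^{**}=(X^*,\beta)^*$. Unqualified topological terms on $X^*$ refer to $\tau(X^*,X^{**})$. This topology is finer than $\beta$ and has the same bounded sets and closed convex sets. We write $I_A$, $\sigma_A$, $\rho_A$ and $A^o=\{\sigma_A\le1\}$ for the indicator, support function, Minkowski functional and polar of a set $A$. As in [7], the inf-convolution and the closure in (1) are taken on $X$.

For $f:X\to\mathbb R\cup\{+\infty\}$, let $\Omega_f$ be the set of points at which $f^*$ is finite and continuous. The function $f$ is *epi-pointed* if $\Omega_f\ne\emptyset$, and then $\Omega_f=\operatorname{Int}[\operatorname{dom}f^*]$. The set $(\partial f)^{-1}(x^*)$ consists of the minimizers of $f-x^*$ and is contained in $\partial f^*(x^*)\subseteq X^{**}$. An epi-pointed function is *SDPD* if

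$$\partial f^*(x^*)=\overline{\mathrm{co}}^{\,w^{**}}\big[(\partial f)^{-1}(x^*)\big] \tag{2}$$

on a dense subset of $\Omega_f$. When $f^*$ and $g^*$ are proper, conjugation shows that the equality in (1) is equivalent to

$$f^*+c=g^*+I_{\overline{\operatorname{dom}f^*}^{\,w^*}}. \tag{3}$$

On $X$, the words *metrizable*, *(quasi-)complete* and *Fréchet* refer to the Mackey topology $\tau(X,X^*)$, and *seminorms* are assumed continuous for it. For a seminorm $p$, let $T_p$ be the canonical map into the completion $X_p$ of $X/\ker p$. If $X$ is metrizable, $(p_n)$ is an increasing sequence of seminorms defining $\tau(X,X^*)$. If $X$ is metrizable and incomplete, a rapidly convergent telescoping series gives a point $z$ of the completion with

$$z=\sum_{n\ge1}2^{-n}u_n\notin X,\qquad u_n\in X,\quad u_n\to0. \tag{4}$$

A *slice* of a nonempty bounded set $A$ is a set $S(x^*,\alpha)=\{x\in A:\langle x^*,x\rangle>\sigma_A(x^*)-\alpha\}$ with $\alpha>0$. We say that $X$ has the *RNP* if, for every seminorm $p$, every nonempty bounded set has slices of arbitrarily small $p$-diameter. See [3, 4, 12] for the connection with vector measures.

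## 3. Preliminary results on epi-pointed functions

**Lemma 3.1.** *Each $x_0^*\in\Omega_f$ has a neighborhood $W\subseteq\Omega_f$ for which the set*

$$L=\{x\in X:\ f(x)-\langle x^*,x\rangle\le1-f^*(x^*)\text{ for some }x^*\in W\}$$

*is bounded.*

**Proof.** We may assume $x_0^*=0$ and $f^*(0)=0$. Choose $W$ so that $f^*(x^*)\ge-1$ and $f^*(2x^*)\le1$ on $W$. For $x\in L$ and a corresponding $x^*$,

$$f(x)=2\big(f(x)-\langle x^*,x\rangle\big)+\big(\langle2x^*,x\rangle-f(x)\big)\le5.$$

Given $u^*\in X^*$, take $t>0$ with $\pm tu^*\in W$. Then $t|\langle u^*,x\rangle|\le5+\max f^*(\pm tu^*)$ on $L$. So $L$ is weakly bounded, hence bounded. □

**Lemma 3.2.** *Let $x^*\in\Omega_f$. If every minimizing sequence of $f-x^*$ has a weak cluster point which is a minimizer, then (2) holds at $x^*$. This is the case if $f$ is $\theta$-lsc and every minimizing sequence has a $\theta$-cluster point.*

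**Proof.** Fix $x^{**}\in\partial f^*(x^*)$, $u^*\in X^*$ and small numbers $t_k\downarrow0$. Let $x_k$ minimize $f-x^*-t_ku^*$ up to $t_k^2$. From $f^*(x^*+t_ku^*)\ge f^*(x^*)+t_k\langle x^{**},u^*\rangle$ we get

$$0\le f(x_k)-\langle x^*,x_k\rangle+f^*(x^*)\le t_k\big(\langle u^*,x_k\rangle-\langle x^{**},u^*\rangle+t_k\big).$$

The sequence $(x_k)$ is bounded by Lemma 3.1, so it is minimizing for $f-x^*$. It has a weak cluster point $x\in(\partial f)^{-1}(x^*)$, and the same inequality gives $\langle u^*,x\rangle\ge\langle x^{**},u^*\rangle$. Since $u^*$ is arbitrary, separation yields the nontrivial inclusion in (2). □

The next lemma is the part of [7, Theorem 4.8] that holds in every space. We include a direct proof.

**Lemma 3.3.** *If $f$ is SDPD and $\partial f\subseteq\partial g$, then $f^*+c=g^*+I_{\overline{\Omega_f}}$ for some $c\in\mathbb R$.*

**Proof.** As $\partial f^*$ is nonempty on $\Omega_f$, the set $D=\Omega_f\cap\operatorname{Im}\partial f$ is dense in $\Omega_f$. For $x^*\in D$ choose $s(x^*)\in(\partial f)^{-1}(x^*)$. This is a subgradient of both $f^*$ and $g^*$ at $x^*$. By Lemma 3.1, $s$ is bounded near each point of $\Omega_f$.

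Put $d=g^*-f^*$ on $D$. Take $a^*=x_0^*,x_1^*,\dots,x_N^*=b^*$ in $D$ and write $s_i=s(x_i^*)$. The increments of $f^*$ and of $g^*$ from $x_i^*$ to $x_{i+1}^*$ both lie between $\langle x_{i+1}^*-x_i^*,s_i\rangle$ and $\langle x_{i+1}^*-x_i^*,s_{i+1}\rangle$. Hence

$$|d(b^*)-d(a^*)|\le\sum_{i<N}\langle x_{i+1}^*-x_i^*,\,s_{i+1}-s_i\rangle.$$

Let $x_i^*\to a^*+\frac iN(b^*-a^*)$ for $0<i<N$. This convergence is uniform on bounded sets, so the sum tends to $\frac1N\langle b^*-a^*,s(b^*)-s(a^*)\rangle$. As $N$ is arbitrary, $d$ is a constant $c$.

For $x^*\in\Omega_f$, let $D\ni y^*\to x^*$. Lower semicontinuity gives $g^*(x^*)\le f^*(x^*)+c$, and $g^*(x^*)\ge g^*(y^*)+\langle x^*-y^*,s(y^*)\rangle$ gives the reverse inequality. The equality extends to $\overline{\Omega_f}\supseteq\operatorname{dom}f^*$ by taking limits along segments issuing from a point of $\Omega_f$. □

## 4. First main result: Integration of SDPD functions

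Conjugating Lemma 3.3 in the duality $\langle X^{**},X^*\rangle$ gives $f^{**}=g^{**}\Box\,\sigma_{\operatorname{dom}f^*}+c$, since $g^*$ is continuous on $\Omega_f$. Here the inf-convolution is computed in $X^{**}$. It cannot always be computed in $X$.

**Example 4.1.** Let $X$ be a proper dense subspace of $\ell_2$, and let $e\in\ell_2\setminus X$ be a unit vector. Put $g=\frac12\|\cdot\|^2$ and

$$f(x)=\begin{cases}g(x)&\langle e,x\rangle\le0,\\ g(x)-\frac12\langle e,x\rangle^2+1&\langle e,x\rangle>0.\end{cases}$$

By density, $f^*$ can be computed over $\ell_2=\mathbb Re\oplus e^\perp$. This gives $f^*=g^*+I_{\{\langle e,\cdot\rangle\le0\}}$, and for $x^*\in\operatorname{dom}f^*$ the only minimizer over $\ell_2$ is $x^*$ itself. Thus $\partial f\subseteq\partial g$, and (2) holds on $X\cap\Omega_f$, so $f$ is SDPD. However, $\operatorname{dom}f^*$ is $w^*$-dense because $e\notin X$. Hence (3) fails.

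**Definition 4.2 (Property (KS)).** Let $B\subseteq X$ be nonempty, bounded and symmetric. A set $Q\subseteq X^*$ is *$B$-closed* if $Q\cap nB^o$ is $w^*$-closed for every $n$. The space $X$ has *property (KS)* if every convex subset of $X^*$ which has nonempty $\beta$-interior and is $B$-closed for some $B$ is $w^*$-closed.

Being $B$-closed is preserved by translating $Q$ or enlarging $B$, and it implies being $\beta$-closed. Hence semi-reflexive spaces have (KS). So do Fréchet spaces. Indeed, $B^o$ absorbs the equicontinuous sets, and by the Krein-Šmulian theorem [13, IV.6.4] a convex set in the dual of a Fréchet space is $w^*$-closed once its intersections with the polars of all neighborhoods of zero are.

**Proposition 4.3.** *If $X$ has (KS), then every SDPD function on $X$ is integrable.*

**Proof.** Let $f,g,c$ be as in Lemma 3.3, and put $\varphi=g^*-c$ and $\Omega=\Omega_f$. We may assume $0\in\Omega$. To obtain (3), it suffices to show that a point $y^*\in\operatorname{dom}\varphi\setminus\overline\Omega$ lies outside $\overline\Omega^{\,w^*}$.

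Take $r>\max\{\varphi(0),\varphi(y^*)\}$ and $N=\{\varphi\le r\}$. The set $N\cap\overline\Omega=\{f^*\le r\}$ is a $w^*$-closed convex neighborhood of zero. By the bipolar theorem, it contains $B^o$ for some bounded symmetric $B$.

Let $F$ be the set of boundary points of $\Omega$ which belong to $sN$ for some $s\in(0,1)$. Let $Q$ be the intersection of all closed half-spaces supporting $\overline\Omega$ at points of $F$. Then $Q\supseteq\overline\Omega\supseteq B^o$. If $u^*\in N\setminus\overline\Omega$, then $su^*\in F$ for some $s\in(0,1)$, and a supporting half-space at $su^*$ excludes $u^*$. Therefore

$$Q\cap N=\overline\Omega\cap N=\{f^*\le r\},\qquad y^*\notin Q.$$

We claim that $Q$ is $B$-closed. Let $(u_i^*)\subseteq Q\cap nB^o$ be $w^*$-convergent to $u^*$, and let $v^*\in F\cap sN$ with $s\in(0,1)$. Since $v^*+(1-s)B^o\subseteq N$, there is $t\in(0,1)$ such that all the points $v^*+t(u_i^*-v^*)$ lie in $N$. They also lie in $Q$, hence in the $w^*$-closed set $\{f^*\le r\}$. So $v^*+t(u^*-v^*)\in\overline\Omega$, and $u^*$ belongs to every half-space supporting $\overline\Omega$ at $v^*$. Thus $u^*\in Q$, as claimed.

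By (KS), $Q$ is a $w^*$-closed set containing $\Omega$ and missing $y^*$. □

**Lemma 4.4.** *Let $Q\subseteq X^*$ be a convex neighborhood of zero which is $B$-closed but not $w^*$-closed. Suppose that some SDPD function $h$ satisfies $\sigma_B\le h^*<+\infty$. Then some SDPD function on $X$ is not integrable.*

**Proof.** Let $C_n\subseteq X$ be the polar of $Q\cap nB^o$. By the bipolar theorem, $\sigma_{C_n}=\max\{\rho_Q,\sigma_B/n\}$. The function $k=\inf_n(I_{nC_n}+n+1)$ therefore has conjugate

$$k^*=\sup_n\big(\max\{n\rho_Q,\sigma_B\}-n-1\big).$$

Since $Q=\{\rho_Q\le1\}$, we have $k^*\le h^*-1$ on $Q$ and $k^*=+\infty$ elsewhere.

Put $f=\min\{h,k\}$. Then $f^*=h^*+I_Q$, and for $x^*\in Q$ the functions $f-x^*$ and $h-x^*$ have the same minimizers. Hence $\partial f\subseteq\partial h$. Also $\partial f^*=\partial h^*$ on $\Omega_f=\operatorname{Int}[Q]$, so $f$ is SDPD. Equality (3) with $g=h$ would force $Q=\overline Q^{\,w^*}$. □

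**Lemma 4.5.** *Let $B\subseteq X$ be nonempty and bounded.*

(i) *If $X^*$ is separable, there is an SDPD function $h$ on $X$ with $\sigma_B\le h^*<+\infty$.*

(ii) *In general, there are a Hilbert space $H$ and an SDPD function $h$ on $X\times H$ with $\sigma_{B\times\{0\}}\le h^*<+\infty$.*

**Proof.** (i) Let $(x_n^*)_{n\ge1}$ be dense and $h_0=I_B$. Choose $b_n\in B$ minimizing $h_{n-1}-x_n^*$ up to $4^{-n}$, and obtain $h_n$ by lowering the value of $h_{n-1}$ at $b_n$ by $3\cdot4^{-n}$. The limit $h$ satisfies $\sigma_B\le h^*\le\sigma_B+1$, so $h^*$ is continuous. The changes made after step $n$ add up to $4^{-n}$. Thus the value of $h-x_n^*$ at $b_n$ is at least $4^{-n}$ below all its other values, and Lemma 3.2 applies at each $x_n^*$.

(ii) Let $H=\ell_2(B\times\mathbb N)$, with unit vectors $e_{b,n}$. Let $h=I_A$, where $A=\{(b,e_{b,n}):b\in B,\ n\in\mathbb N\}$. Then $h^*$ is continuous, and

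$$h^*(x^*,\xi)=\sup_{b,n}\big(\langle x^*,b\rangle+\xi_{b,n}\big)\ge\sigma_B(x^*).$$

Choose $(b,n)$ attaining this supremum up to $\varepsilon$. For the functional $(x^*,\xi+2\varepsilon e_{b,n})$, the value at $(b,e_{b,n})$ exceeds all other values on $A$ by at least $\varepsilon$. Such functionals are dense, and Lemma 3.2 applies to them. □

**Lemma 4.6.** *If $X$ has (KS) and $H$ is a Hilbert space, then $X\times H$ has (KS).*

**Proof.** Let $Q\subseteq X^*\times H$ be convex and $B$-closed, with nonempty $\beta$-interior. We may assume that $B$ is the product of a set $B_1\subseteq X$ and a ball, and that $B^o\subseteq Q$.

Let $(x^*,\xi)\in\overline Q^{\,w^*}$. By convexity, there is a net $(x_i^*,\xi_i)$ in $Q$ with $x_i^*\to x^*$ for $w^*$ and $\xi_i\to\xi$ in norm. Fix $t\in(0,1)$. Since $tQ+(1-t)B^o\subseteq Q$, the section $Q_t=\{u^*:(u^*,t\xi)\in Q\}$ eventually contains $tx_i^*$ in its $\beta$-interior. This section is convex and $B_1$-closed, hence $w^*$-closed. So $t(x^*,\xi)\in Q$, and it remains to let $t\uparrow1$. □

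**Theorem 4.7.** *For a locally convex space $X$, consider the statements:*

(a) *$X$ has (KS).*

(b) *For every Hilbert space $H$, every SDPD function on $X\times H$ is integrable.*

(c) *Every SDPD function on $X$ is integrable.*

*Then* (a) ⇔ (b) ⇒ (c). *If the strong dual of $X$ is separable, all three are equivalent. If $X$ is metrizable, all three are equivalent to the completeness of $X$.*

**Proof.** Lemma 4.6 and Proposition 4.3 give (a) ⇒ (b), and (b) ⇒ (c) is trivial.

Suppose that (a) fails for some $Q$ and $B$, and translate $Q$ to a neighborhood of zero. Lemmas 4.4 and 4.5(ii), applied to $Q\times H$ and $B\times\{0\}$, show that (b) fails. If the strong dual is separable, then so is $X^*$, and Lemmas 4.4 and 4.5(i) show that (c) fails.

Fréchet spaces satisfy (a). Finally, let $X$ be metrizable and incomplete. With the notation of (4), put $B=\{0\}\cup\{\pm u_n:n\ge1\}$ and $Q=\{x^*:\langle x^*,z\rangle\le1\}\supseteq B^o$. The series (4) converges uniformly on each $nB^o$, so $Q$ is $B$-closed. It is not $w^*$-closed because $z\notin X$. As $B$ is compact, $I_B$ is SDPD by Lemma 3.2. Lemma 4.4 shows that (c) fails. □

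## 5. Second main result: Integration of lsc functions

**Definition 5.1 (Controlling seminorm).** A seminorm $p$ *controls* $\theta$ if every bounded $p$-Cauchy sequence in $X$ has a $\theta$-cluster point.

We use Stegall's principle in the following form ([14]; see [10, Theorem 5.15]). Let $K$ be a nonempty closed bounded convex subset of a Banach space, all of whose nonempty closed convex subsets have slices of arbitrarily small diameter. If $\varphi:K\to\mathbb R$ is bounded and lsc, there are functionals $y^*$ of arbitrarily small norm for which every minimizing sequence of $\varphi-y^*$ converges.

The next result needs no metrizability. It contains [7, Propositions 5.1 and 5.2], with $p=\|\cdot\|$ and $p=0$ respectively.

**Proposition 5.2.** *Let $X$ be quasi-complete. Suppose that $p$ controls $\theta$ and that every nonempty bounded set has slices of arbitrarily small $p$-diameter. Let $f$ be $\theta$-lsc and epi-pointed. Then, for $x^*$ in a dense subset of $\Omega_f$, every minimizing sequence of $f-x^*$ has a $\theta$-cluster point. In particular, $f$ is SDPD.*

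**Proof.** We look for such functionals near a given point of $\Omega_f$. We may assume that this point is $0$ and that $\inf f=0$. Take $W$ and $L$ from Lemma 3.1, and put $B=\overline{\mathrm{co}}\,L$, $T=T_p$ and $K=T(B)$.

Since $p$ controls $\theta$, the image under $T$ of each closed convex subset of $B$ is closed. For the same reason, the fibers $B\cap T^{-1}(y)$ are weakly countably compact. They are therefore weakly compact, by Eberlein's theorem for quasi-complete spaces [13, IV.11.2].

We check the hypothesis of Stegall's principle by a classical minimality argument. Let $K_0\subseteq K$ be nonempty, closed and convex. Compactness of the fibers and Zorn's lemma give a minimal closed convex set $C\subseteq B$ with $T(C)=K_0$. Let $S$ be a slice of $C$ of $p$-diameter less than $\varepsilon$. Then $T(C\setminus S)$ is a closed convex proper subset of $K_0$, so some slice of $K_0$ misses it. This slice lies in $T(S)$ and has diameter less than $\varepsilon$.

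Let $\varphi:K\to[0,2]$ be the lsc envelope of $y\mapsto\inf\big(\{2\}\cup\{f(x):x\in L,\ Tx=y\}\big)$. The set $\{y^*\circ T:\|y^*\|\le1\}$ is bounded, so $x^*=y^*\circ T$ tends to zero with $\|y^*\|$. For small $y^*$ we have $x^*\in W$ and $|y^*|\le1$ on $K$, whence

$$\inf_K(\varphi-y^*)=\inf_L(f-x^*)=\inf_X(f-x^*).$$

Choose $y^*$ by Stegall's principle. A minimizing sequence $(x_k)$ of $f-x^*$ eventually lies in $L$, and $(Tx_k)$ is then minimizing for $\varphi-y^*$. So $(x_k)$ is bounded and $p$-Cauchy, and it has a $\theta$-cluster point. Lemma 3.2 gives the last assertion. □

For the converse, call $f$ an *obstruction* if it is $\theta$-lsc, has nonempty bounded domain, takes values in $[0,1]$ there, and has no subgradient at any point. Obstructions are epi-pointed.

We build them from a nonempty topological space $P$, a $\theta$-continuous map $\Phi:P\to X$ with bounded range, and a continuous function $\gamma:P\to[0,1]$, subject to two conditions:

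- **(O1)** Every net in $P$ whose image under $\Phi$ is $\theta$-convergent has a convergent subnet.
- **(O2)** For no $x^*\in X^*$ does $\gamma-x^*\circ\Phi$ attain its infimum.

Given these, put $f(x)=\inf\{\gamma(t):\Phi(t)=x\}$. By (O1), this infimum is attained when finite, and the sublevel sets of $f$ are $\theta$-closed. By (O2), $f$ has no subgradient. So $f$ is an obstruction.

**Lemma 5.3.** *An incomplete metrizable space carries an obstruction.*

**Proof.** With the notation of (4), let $P=\{(n,k):1\le n\le k\}$ be discrete, let $\gamma(n,k)=2^{-k}$, and put

$$\Phi(n,k)=\sum_{j\le k}2^{-j}u_j-(1-2^{-k})u_n=(1-2^{-k})(z-u_n)+\sum_{j>k}2^{-j}(z-u_j).$$

Along a net with $k\to\infty$, a subnet of the values converges in the completion to $z$ or to some $z-u_n$. None of these points lies in $X$, which proves (O1).

Let $M=\sup_j\langle x^*,z-u_j\rangle$. The last expression for $\Phi$ gives $\gamma-x^*\circ\Phi>-M$. Letting $k\to\infty$ for each fixed $n$ shows that the infimum is $-M$. This proves (O2). □

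The next construction follows the idea of Bourgain [2], who found weakly closed bounded sets without extreme points in Banach spaces lacking the RNP. It also uses the standard averaging of an approximate bush (see [3]).

**Lemma 5.4.** *A Fréchet space without the RNP carries an obstruction.*

**Proof.** Let $A$ be a nonempty bounded set all of whose slices have $p$-diameter greater than $8\delta>0$. By separation, each $a\in A$ lies in $\overline{\mathrm{co}}\{a'\in A:p(a'-a)>4\delta\}$. By metrizability, some nonempty countable subset of $A$ has this last property too. Its closed convex hull $C$ is separable, and all slices of $C$ have $p$-diameter greater than $4\delta$. Cover $C$ by sets $U_n=\{x\in C:p(x-y_n)\le\delta\}$, where $y_n\in C$ and $n\ge1$.

Let $S=S(x^*,\alpha)$ be a slice of $C$, let $G\subseteq C$, and let $0<\eta<1$. Then

$$C=\overline{\mathrm{co}}\big(G\cup(C\setminus S)\big)\quad\Longrightarrow\quad S(x^*,\eta\alpha)\subseteq\overline{\mathrm{co}\,G+\eta(C-C)}. \tag{5}$$

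Indeed, a convex combination lying in $S(x^*,\eta\alpha)$ gives weight less than $\eta$ to $C\setminus S$. For $G=U_n$ and small $\eta$, the conclusion of (5) contradicts the lower bound on diameters. Hence, by separation, every slice contains a slice whose closure misses $U_n$.

Call $(S,x)$ a *pair of order $n$* if $S=S(x^*,\alpha)$, $\overline S\cap U_n=\emptyset$ and $x\in S(x^*,2^{-n}\alpha)$. Given such a pair, let $G$ consist of the points $x'$ of all pairs $(S',x')$ of order $n+1$ with $S'\subseteq S$. Every slice contained in $S$ meets $G$, so the hypothesis of (5) holds. Thus there are finitely many such pairs $(S_j,x_j)$ and convex weights $\lambda_j$ with

$$x-\sum_j\lambda_jx_j\in E_n:=2^{-n}(C-C)+\{p_n\le2^{-n}\}.$$

Starting from a pair of order 1 and iterating, we obtain a finitely branching weighted tree $P$ of pairs $(S_t,x_t)$. We give $P$ the discrete topology.

Let $t$ have order $n$. For $m\ge n$, let $x_t^m\in S_t$ be the weighted average of the points attached to its descendants of order $m$. Since $x_t^m-x_t^{m+1}\in E_m$, the limit $\Phi(t)=\lim_mx_t^m$ exists and lies in $\overline{S_t}$. Moreover, $\Phi(t)$ is the weighted average of $\Phi$ over the successors of $t$. With $\gamma(t)=2^{-n}$, the function $\gamma-x^*\circ\Phi$ is therefore strictly smaller at some successor of $t$ than at $t$. This proves (O2).

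Suppose the orders tend to infinity along a net whose image converges weakly. For every $n$, the limit lies in the finite union of the weakly closed sets $\overline{S_t}$ of order $n$. So it lies in $C\setminus\bigcup_nU_n=\emptyset$, a contradiction. This proves (O1). □

The last construction rests, like Peck's example [9], on the fact that each functional is dominated by one seminorm. It requires neither a product structure nor nonreflexivity.

**Lemma 5.5.** *A Fréchet space in which no seminorm controls $\theta$ carries an obstruction.*

**Proof.** Let $(x_k)$ be bounded and without $\theta$-cluster points. We first show that, after passing to a subsequence, there is $m$ with the following property:

$$\text{no net }x_{k(i)}+r_i\text{ with }k(i)\to\infty\text{ and }(r_i)\ p_m\text{-Cauchy is }\theta\text{-convergent.} \tag{6}$$

If some sequence $(T_{p_m}x_k)_k$ is not relatively weakly compact, the Eberlein-Šmulian theorem gives a subsequence without weak cluster points in $X_{p_m}$, and (6) follows.

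Otherwise, since $X$ is a closed subspace of $\prod_mX_{p_m}$, a diagonal subsequence converges weakly to some $x\in X$. There is a $\theta$-continuous seminorm $q$ with $q(x_k-x)\ge1$ for large $k$. Choose $m$ so that a multiple of $p_m$ dominates $q$. If (6) failed, $(x_{k(i)})$ would be $q$-Cauchy and weakly convergent to $x$. As $q$ is weakly lsc, this would give $q(x_{k(i)}-x)\to0$, a contradiction.

Property (6) survives taking subsequences, rescaling and increasing $m$. By induction we thus find $n_1<n_2<\cdots$ and bounded sequences $(x_k^j)_{k\ge1}$ such that the $j$-th one is Cauchy for $q_j:=p_{n_j}$ and satisfies (6) with $m=n_{j+1}$. We may also arrange that

$$q_j(x_k^j)\le2^{-j},\qquad q_j(x_{k+1}^j-x_k^j)\le4^{-j}2^{-k}.$$

On $P=\mathbb N^{\mathbb N}$ define

$$\Phi(\kappa)=\sum_jx^j_{\kappa_j},\qquad\gamma(\kappa)=\sum_j2^{-j-\kappa_j}.$$

Both series converge uniformly, so both maps are continuous and bounded.

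For (O1), it suffices to consider a universal net $\kappa(i)$ with $\Phi(\kappa(i))$ $\theta$-convergent. Each coordinate is eventually constant or tends to infinity. Suppose that $j$ is the first coordinate tending to infinity. In $r_i=\sum_{l\ne j}x^l_{\kappa_l(i)}$, the terms with $l<j$ are eventually constant, and those with $l>j$ are $q_{j+1}$-Cauchy. By uniform convergence $(r_i)$ is $q_{j+1}$-Cauchy, contrary to (6). So all coordinates are eventually constant, and the net converges.

For (O2), fix $x^*$ and $\kappa$. There is $M$ with $|x^*|\le Mq_j$ for all large $j$. Take such a $j$ with $2^j>2M$. Raising $\kappa_j$ by one lowers $\gamma$ by $2^{-j-\kappa_j-1}$, and it changes $x^*\circ\Phi$ by at most $M4^{-j}2^{-\kappa_j}$, which is smaller. □

**Theorem 5.6.** *Let $(X,\theta)$ be a locally convex space whose Mackey topology is metrizable. The following are equivalent:*

(a) *Every $\theta$-lsc epi-pointed function is SDPD.*

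(b) *Every $\theta$-lsc epi-pointed function is integrable.*

(c) *Every $\theta$-lsc epi-pointed function has a subgradient at some point.*

(d) *For every nonempty $\theta$-closed bounded set, the functionals attaining their supremum on it are dense in $X^*$.*

(e) *For every $\theta$-lsc epi-pointed $f$ and all $x^*$ in some dense subset of $\Omega_f$, every minimizing sequence of $f-x^*$ has a $\theta$-cluster point.*

(f) *$X$ has the RNP and some seminorm controls $\theta$.*

**Proof.** Assume (f). Every Cauchy sequence has a weak cluster point and hence converges, so $X$ is complete. Proposition 5.2 gives (a) and (e), and Theorem 4.7 then gives (b). Applying (e) to indicator functions gives (d), and (a) ⇒ (c) is clear.

For (b) ⇒ (c), we may assume $X\ne\{0\}$. If an integrable $f$ had no subgradient, (3) would apply to $g=I_{\{x\}}$ for every $x\in X$. Then $f^*-\langle\cdot,x\rangle$ would be constant on $\Omega_f$ for every $x$, which is impossible.

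It remains to show that (c) and (d) fail when (f) does. Lemmas 5.3, 5.4 and 5.5 provide an obstruction $f$, so (c) fails. Fix $u\ne0$. The set $A=\{x-tu:f(x)\le t\le1\}$ is nonempty and bounded. It is $\theta$-closed because $f$ is $\theta$-lsc and $[0,1]$ is compact. If $\lambda=\langle x^*,u\rangle>0$, a maximizer of $x^*$ on $A$ would yield a minimizer of $f-x^*/\lambda$. Thus no functional in the open half-space $\{\langle\cdot,u\rangle>0\}$ attains its supremum on $A$, and (d) fails. □

## 6. Some examples

We first show that [7, Theorem 4.8] cannot be repaired by assuming completeness.

**Proposition 6.1.** *There is a complete locally convex space, whose strong dual is a separable Banach space, on which some SDPD function is not integrable.*

**Proof.** Let $X$ consist of the matrices $x=(x_{ik})_{i\ge1,k\ge0}$ whose rows $x_i$ lie in $\ell_1$ and satisfy $\|x_i\|_1\to0$. Put $\|x\|=\sup_i\|x_i\|_1$. Let $\theta$ be defined by

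$$q_a(x)=\sup_i\sum_ka_{ik}|x_{ik}|,$$

where $a$ runs over all matrices with entries in $[0,1]$ and rows in $c_0$.

A $\theta$-Cauchy net converges entrywise, and then for each $q_a$, to a matrix $x$. For every $a$, the sums $\sum_ka_{ik}|x_{ik}|$ are thus finite and tend to zero as $i\to\infty$. The first fact forces $x_i\in\ell_1$. The second gives $\|x_i\|_1\to0$, on choosing for $a_i$ the characteristic function of a finite set carrying at least half of $\|x_i\|_1$. So $X$ is complete for $\theta$, and hence for its Mackey topology.

A functional $\xi$ with $|\xi|\le Mq_a$ is norm continuous and satisfies $|\xi_{ik}|\le Ma_{ik}$. It is therefore a matrix with rows in $c_0$ and $\|\xi\|:=\sum_i\|\xi_i\|_\infty<\infty$. Conversely, each such matrix is $\theta$-continuous: take $a_{ik}=|\xi_{ik}|/\|\xi_i\|_\infty$ on the nonzero rows. By uniform boundedness, the bounded sets of $X$ are the norm bounded ones. So the strong dual is the separable Banach space $\ell_1(c_0)$, and by Theorem 4.7 it suffices to disprove (KS).

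Consider the sublinear function

$$\psi(\xi)=\sum_{m\ge1}\ \sup_{k\ge1}\Big(\xi_{mk}+2^{-m}\sum_{i\le k}\xi_{i0}\Big),\qquad|\psi(\xi)|\le2\|\xi\|.$$

Obtain $\psi_n$ by deleting the inner sum from the terms with $m>n$. These terms become nonnegative, because the rows of $\xi$ tend to zero. So $\psi_n$ is $w^*$-lsc. As $|\psi-\psi_n|\le2^{-n}\|\cdot\|$, the function $\psi$ is $w^*$-lsc on balls. Thus $Q=\{\psi\le1\}\ne X^*$ is a convex neighborhood of zero which is $B$-closed, where $B=\{x:\|x\|\le1\}$.

Let $x\in X$ be bounded above on $Q$. For $m,i\ge1$, define $\xi$ by

$$\langle\xi,y\rangle=-2^my_{i0}-\sum_{1\le k<i}y_{mk}.$$

The $m$-th term of $\psi(\xi)$ equals $-1$, and the others are nonpositive. Hence $\psi\le0$ on the ball of center $\xi$ and radius $\frac12$, so $Q$ contains the cone generated by this ball. It follows that

$$\tfrac12\|x\|\le-\langle\xi,x\rangle\le2^m|x_{i0}|+\|x_m\|_1.$$

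Letting $i\to\infty$ and then $m\to\infty$ gives $x=0$. So $Q$ is $w^*$-dense, and (KS) fails. □

Now let $\theta$ be a Fréchet topology admitting a continuous norm. If some seminorm controls $\theta$, then so does a norm $p$, and every bounded $p$-null sequence is $\theta$-null. Conversely, a continuous norm with this last property controls $\theta$. So for these spaces, condition (f) of Theorem 5.6 says that $X$ has the RNP and is *locally normable* in the sense of Terzioğlu and Vogt [15]: one continuous norm induces $\theta$ on every bounded set.

**Example 6.2.** Let $X$ be the Fréchet space of sequences $(x_n)$ in $\ell_1$ with $p_k(x)=\sum_nn^k\|x_n\|_1<\infty$ for all $k\ge0$. Each $X_{p_k}$ is isometric to $\ell_1$, so $X$ has the RNP. Since $p_k^2\le p_0\,p_{2k}$, the norm $p_0$ controls the topology. Every lsc epi-pointed function on $X$ is therefore SDPD and integrable, although $X$ is neither normable nor semi-reflexive.

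**Example 6.3.** Let $X$ be a countable product of Banach spaces with the RNP. Every seminorm vanishes on all but finitely many factors. For the product topology, the conditions of Theorem 5.6 thus hold exactly when all but finitely many factors are finite dimensional. For the weak topology, they hold exactly when all but finitely many factors are reflexive.

In particular, weak lower semicontinuity cannot be relaxed to lower semicontinuity in [7, Proposition 5.2]. For an explicit instance, define on $L^2_{\mathrm{loc}}[0,\infty)$

$$f(x)=-\int_0^\infty e^{-t}x(t)^2\,dt\qquad\text{if }\int_n^{n+1}x^2\le1\text{ for all integers }n\ge0,$$

and $f(x)=+\infty$ otherwise. This function is continuous on its weakly compact convex domain, yet it has no subgradient. Indeed, each functional vanishes on some $L^2[n,n+1]$, and $\int_n^{n+1}e^{-t}x^2$ does not attain its supremum on the unit ball of that space.

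Two questions remain open. We do not know whether (c) implies (a) in Theorem 4.7 for every locally convex space, that is, whether the Hilbert factor can always be dropped. Nor do we know a necessary and sufficient condition replacing (f) in Theorem 5.6 when the Mackey topology is not metrizable.
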